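\documentclass{llncs}
\usepackage{amsmath,amssymb}
\def\ra{\rightarrow}
\def\lra{\longrightarrow}
\def\rl{\rightleftarrows}
\def\eb{=_{\beta}}
\def\ebe{=_{\beta\eta}}
\def\rep#1{\ulcorner #1\urcorner}
\def\nm#1{\mathsf{#1}}

\begin{document}
\title{Constant-time numerals without recursive types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We represent numbers, lists and trees in pure system F so that
constructors, destructors and each unfolding of the recursor take a
bounded number of $\beta$-steps, reduction under abstractions being
allowed. In contrast, the equations of the recursor never hold by
$\beta$-conversion on variables in the Calculus of constructions, nor in
a confluent theory modulo that has a model in every algebra.
\end{abstract}

In a logic that quantifies over classes or propositions, natural numbers
can be defined rather than postulated. The usual definition gives
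Church's numerals, whose native operation is iteration. Primitive
recursion can be programmed from iteration, but the resulting
predecessor takes a numeral apart and builds it again. Its cost is
linear, and the equation $P~(S~x) = x$ holds for numerals only, not for
a variable $x$. Girard calls this a defect of system F \cite{GLT}, and
Parigot proved that no predecessor for Church's numerals does better
than linear time \cite{Parigot89}.

The known remedies leave system F. One can add primitive inductive
types, or the recursive types needed by the numerals of Scott and of
Parigot \cite{Parigot92,StumpFu}, or type constructors from which
recursive types can be derived \cite{JS}. Dowek and Werner follow the
second course in their presentation of arithmetic in deduction modulo
\cite{DW05}. Once individuals are erased, their definition of numbers is
the rule
$$\varepsilon(nat) \lra \forall p~(\varepsilon(p) \Rightarrow
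(\varepsilon(nat) \Rightarrow \varepsilon(p) \Rightarrow \varepsilon(p))
\Rightarrow \varepsilon(p))$$
Because $nat$ occurs on the right, their normalization proof uses a
fixpoint theorem. In return, proof reduction simulates the recursor of
G\"odel's system T, whereas deleting this occurrence gives an iterator.
One may then ask whether some other definition of numbers, without
recursion, would do as well.

This is really two questions, one about cost and one about equations on
variables. We show that they have opposite answers.

Recursive types are not needed to bound the number of steps. System F
has a type of natural numbers, and more generally of labelled trees,
whose values are represented by normal terms of linear size, once types
are erased. On these terms, constructors, destructors and case analysis
normalize in a bounded number of $\beta$-steps, and each unfolding of the
recursor has a bounded cost (Theorem \ref{main}). Hence system F runs
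call-by-value system T with a constant overhead. As in Parigot's lower
bound, steps may take place under abstractions. As far as we know, no
constant-time predecessor had been found for any type of system F.

For the equations on variables, no change of representation helps. If
$S$ and $P$ map a type to itself and $P~(S~x) \eb x$, then $S~x \eb x$.
We prove this for every confluent theory modulo that has a model in every
algebra (Theorem \ref{modulo}), and for a class of normalizing pure type
systems that contains the Calculus of constructions (Theorem \ref{pts}).
The closest earlier result is due to Sp{\l}awski and Urzyczyn \cite{SU}.
They show that positive recursive types are not definable in system F by
$\beta$-reduction, because a type cannot be embedded in a type of smaller
depth. That criterion does not exclude an embedding of a type in itself,
such as the successor. Like theirs, our negative results concern
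$\beta$-conversion, not $\beta\eta$-conversion.

The idea of the construction is to represent a number as a package, made
of a value of a hidden type and of a few functions, its {\em tools}. The
value stores the whole previous package, and the tools suffice to read it
back. What is read back is only an $\eta$-expansion of what was stored.
But the previous value has an abstract type, so it is not expanded, and
the previous tools are always the same small programs, so their expansion
disappears in a bounded number of steps.

\section{System F}

\subsection{Notations}

We use system F with explicit types. Its $\beta$- and
$\beta\eta$-reductions are confluent and strongly normalizing. Both term
and type redexes are counted as steps, and $t \triangleright^{\leq c} u$
means that $t$ reduces to $u$ in at most $c$ $\beta$-steps. {\em Normal}
means $\beta$-normal, and {\em normal order} means leftmost-outermost
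$\beta$-reduction. Substitution is written $(u/x)t$. Bars denote lists,
and $B^n$ is the list of $n$ copies of $B$. A bound variable that is not
used is written $\_$.

The {\em sum} with constructors $k_1(\bar B_1), \dots, k_n(\bar B_n)$ is
the type
$$\forall Z~((\bar B_1 \ra Z) \ra \dots \ra (\bar B_n \ra Z) \ra Z)$$
and $k_j(\bar t) = \Lambda Z~\lambda \bar b~(b_j~\bar t)$. Each argument
of a constructor has a projection, provided we give a {\em default} to be
returned on the other constructors. We also use {\em packages}:
$$\exists X~(\bar B) = \forall Z~(\forall X~(\bar B \ra Z) \ra Z)
\qquad
\langle C; \bar t \rangle = \Lambda Z~\lambda h~(h~C~\bar t)$$
The term ``let $\langle X; \bar x \rangle = t$ in $u$'' is
$t~U~(\Lambda X~\lambda \bar x~u)$, where $U$ is the type of $u$.

\subsection{Retractions}

\begin{definition}[Link, retraction]
A {\em link} $f : B \rl C$ is a pair of terms $f^+ : B \ra C$ and
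$f^- : C \ra B$. Its reverse is $f^\circ = (f^-,f^+)$. Links compose by
$g \circ f = (g^+ \circ f^+, f^- \circ g^-)$. The link $f$ is a {\em
retraction} if $f^\circ \circ f$ is $\beta\eta$-equal to the identity
link, that is if $f^-~(f^+~x) \ebe x$. We then call $B$ a {\em retract}
of $C$.
\end{definition}

Retractions compose. A unary constructor of a sum and its projection form
a retraction.

\begin{definition}[Action on links]
Let $\Psi(X)$ be a type and $f : B \rl C$. The link
$\Psi(f) : \Psi(B) \rl \Psi(C)$ is the identity if $X$ is not free in
$\Psi$, and it is $f$ if $\Psi = X$. Otherwise it is defined by
\begin{align*}
(\Psi_1 \ra \Psi_2)(f)^{\pm} &=
  \lambda h~\lambda x~(\Psi_2(f)^{\pm}~(h~(\Psi_1(f)^{\mp}~x)))\\
(\forall Z~\Psi_1)(f)^{\pm} &=
  \lambda h~\Lambda Z~(\Psi_1(f)^{\pm}~(h~Z))
\end{align*}
\end{definition}

No positivity condition is needed. By induction on $\Psi$, this action
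preserves identities, composition and reversal up to $\beta\eta$. Hence
it preserves retractions. In the same way, if $B_1$ and $B_2$ are
retracts of $C$, then $B_1 \ra B_2$ is a retract of $C \ra C$.

\subsection{Expansions}

The rule $\eta$ is only a device in our proofs. The next proposition will
let us remove it.

\begin{definition}[Full expansion]
Let $t$ have type $C$, and let $\bar y$ be a list of fresh term and type
variables such that the type of $t~\bar y$ is a type variable. By
induction on $C$ we set
$\eta(t) = \lambda \bar y~(t~\eta(y_1) \dots \eta(y_n))$, where
$\eta(Y) = Y$ for a type variable $Y$.
\end{definition}

\begin{proposition}\label{eta}
Let $x$ be a variable and $u$ a normal term such that $u \ebe x$. Then
$(\eta(x)/x)u \eb \eta(x)$ and $\eta(u) \eb \eta(x)$. In particular
$\eta(\eta(x)) \eb \eta(x)$. If the type of $x$ is a type variable, then
$u$ is $x$.
\end{proposition}

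\begin{proof}
By confluence $u$ reduces to $x$, necessarily by $\eta$-steps. So
$$u = \lambda y_1 \dots \lambda y_j~(x~u_1 \dots u_j)$$
where $j \leq n$, each $u_i$ is normal and $u_i \ebe y_i$. This gives the
last claim. We prove the two equations together, by induction on the type
of $x$. The terms $(\eta(x)/x)u$ and $\eta(u)$ both reduce to terms of the
form $\lambda \bar y~(x~u'_1 \dots u'_j~\eta(y_{j+1}) \dots \eta(y_n))$.
In the first case $u'_i$ is $\eta(u_i)$, and in the second it is
$(\eta(y_i)/y_i)u_i$. By induction hypothesis, $u'_i \eb \eta(y_i)$. \qed
\end{proof}

\subsection{Counting steps}

All our bounds come from the fact that infinitely many computations are
instances of a single one.

\begin{proposition}\label{instance}
Let $u_0$ be the normal form of $u$. Let $\theta$ substitute types for
type variables and normal terms for some term variables, none of which is
applied, to a term or to a type, in $u_0$. Then $\theta u_0$ is the normal
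form of $\theta u$, and the normal order reductions of $u$ and $\theta u$
have the same length.
\end{proposition}

\begin{proof}
By induction on the length of the normal order reduction of $u$, then on
the size of $u$. If $u$ has a head redex, it is leftmost in both terms
and we contract it. Otherwise $u = \lambda \bar y~(x~\bar t)$. If
$\theta$ replaces $x$, then $\bar t$ is empty, since $x$ would otherwise
be applied in $u_0$, and both terms are normal. If it does not, both
reductions normalize the arguments from left to right. \qed
\end{proof}

\section{A transport result for retractions}

Let $\Phi(X)$ be any type, and write $\Phi^k$ for its $k$-th iterate, on
types and on links. We show how a program can read a value of type
$\Phi^k(Y)$ out of an abstract type $X$, using only a link between $Y$
and $X$ and a link between $\Phi(X)$ and $X$. The point is that the types
of these two links do not depend on $k$. The links that we use are those
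of the finite stages of Scott's inverse limit construction \cite{Scott}.

\begin{definition}
Given $m : \Phi(X) \rl X$ and $e : Y \rl X$, the links
$q_l(m,e) : \Phi^l(Y) \rl X$ are defined by
$$q_0(m,e) = e \qquad q_{l+1}(m,e) = m \circ \Phi(q_l(m,e))$$
\end{definition}

\begin{proposition}\label{transport}
Let $\iota : B \rl \Phi(B)$ be a retraction and $T = \Phi^k(B)$. Let
$$m = \Phi^k(\iota)^\circ : \Phi(T) \rl T \qquad
j = \Phi^{k-1}(\iota) \circ \dots \circ \Phi(\iota) \circ \iota : B \rl T$$
Then $q_k(m, j \circ g) \ebe \Phi^k(g)$ for every link $g : Y \rl B$.
\end{proposition}

\begin{proof}
Let $j_l = \Phi^{k-1}(\iota) \circ \dots \circ \Phi^l(\iota)$, so that
$j_0 = j$ and $j_k$ is the identity. We prove
$q_l(m, j \circ g) \ebe j_l \circ \Phi^l(g)$ by induction on $l \leq k$.
The case $l = 0$ is the definition. For $l < k$ we have
$\Phi(j_l) \ebe \Phi^k(\iota) \circ j_{l+1}$, hence
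$$q_{l+1}(m, j \circ g) \ebe
\Phi^k(\iota)^\circ \circ \Phi^k(\iota) \circ j_{l+1} \circ \Phi^{l+1}(g)
\ebe j_{l+1} \circ \Phi^{l+1}(g)$$
because $\Phi^k(\iota)$ is a retraction. \qed
\end{proof}

\section{An alternative representation of data}

Fix $r \geq 1$. A {\em tree} is either $\nm{leaf}$ or
$\nm{node}(a, t_1, \dots, t_r)$, where the $t_i$ are trees and $a$ is a
label. Lists are the case $r = 1$. Natural numbers are the case $r = 1$
with labels omitted throughout. The construction treats the type $A$ of
labels as a type variable. Any type may be substituted for it afterwards,
labels being normal terms of that type.

\subsection{The type $D$}

Let $I = \forall Z~(Z \ra (A \ra Z^r \ra Z) \ra Z)$ be Church's type of
trees, with
$$\nm{leaf}_I = \Lambda Z~\lambda b~\lambda s~b \qquad
\nm{node}_I(a, \bar x) =
\Lambda Z~\lambda b~\lambda s~(s~a~(x_1~Z~b~s) \dots (x_r~Z~b~s))$$

\begin{definition}[The type $D$]
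Let $E(X) = \exists Y~(Y, Y \ra X, X \ra Y)$. Let $\Phi(X)$ be the sum
with constructors
$$\nm{nil} \quad \nm{val}(X) \quad \nm{fun}(X \ra X) \quad
\nm{ex}(E(X)) \quad \nm{ch}(I) \quad \nm{tup}(X^{r+5}) \quad
\nm{nd}(A, X^r)$$
A list $\bar o$ of {\em tools} for $X$ consists of $r+4$ terms
$$d : X \qquad \nm{fold} : \Phi(X) \ra X \qquad
\nm{unfold} : X \ra \Phi(X)$$
$$\nm{it} : X \ra I \qquad e_1, \dots, e_r : E(X)$$
We write $O(X)$ for the list of their types, and we set
$$D = \exists X~(X, O(X))$$
\end{definition}

None of these definitions is recursive. When $\bar o$ is a list of tools
for a type $C$, we write $\eta(\bar o)$ for the list of their full
expansions at the types $O(X)$, with $C$ substituted for the variable $X$
afterwards. The tools are {\em long} if $\bar o \eb \eta(\bar o)$. By
Proposition \ref{eta}, $\eta(\bar o)$ is always long.

\begin{proposition}\label{fields}
In the context $d : X$, each of the $r+5$ types $X, O(X)$ is a retract of
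$\Phi^2(X)$.
\end{proposition}

\begin{proof}
The types $X$, $E(X)$ and $I$ are retracts of $\Phi(X)$, through
$\nm{val}$, $\nm{ex}$ and $\nm{ch}$, with the defaults $d$,
$\langle X; d, \lambda x~x, \lambda x~x \rangle$ and $\nm{leaf}_I$. So
the types of $\nm{fold}$, $\nm{unfold}$ and $\nm{it}$ are retracts of
$\Phi(X) \ra \Phi(X)$. Finally $\Phi(X)$ and $\Phi(X) \ra \Phi(X)$ are
retracts of $\Phi^2(X)$, through $\nm{val}$ and $\nm{fun}$, with the
defaults $\nm{nil}$ and $\lambda x~x$. \qed
\end{proof}

Call these retractions $\rho_0, \dots, \rho_{r+4}$. We have
$\rho_0^+~v \eb \nm{val}(\nm{val}(v))$. The contents of a package can now
be stored in a term of type $\Phi^3(X)$:
$$\nm{code}(v, \bar o) =
\nm{tup}(\rho_0^+~v, \rho_1^+~o_1, \dots, \rho_{r+4}^+~o_{r+4})$$
where $d$ is taken to be the first tool. Let $\nm{decode}_d(w)$ be the
list of the terms $\rho_l^-~(\pi_l~w)$, where the $\pi_l$ are the
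projections of $\nm{tup}$, with default $\nm{nil}$. Then
$\nm{decode}_d(\nm{code}(v, \bar o)) \ebe v, \bar o$.

\subsection{Constructors and destructors}

\begin{definition}[Constructor]\label{node}
Let $a : A$ and, for $1 \leq i \leq r$, let $v_i : X_i$ and let
$\bar o_i = d_i, \nm{fold}_i, \nm{unfold}_i, \nm{it}_i, \dots$ be tools
for $X_i$.

Let $B$ be the sum with constructors
$\nm{none}, \nm{in}_1(X_1), \dots, \nm{in}_r(X_r)$. Let $g_i : X_i \rl B$
be the retraction given by $\nm{in}_i$, with default $d_i$. Let
$\iota : B \rl \Phi(B)$ be the retraction given by $\nm{val}$, with
default $\nm{none}$. Take $T = \Phi^4(B)$, and $m$ and $j$ as in
Proposition \ref{transport} with $k = 4$. The term $V : T$ is
$$V = \nm{nd}(a,~\Phi^3(g_1)^+~\nm{code}(v_1, \bar o_1), \dots,~
\Phi^3(g_r)^+~\nm{code}(v_r, \bar o_r))$$
The tools $\bar o$ for $T$ are
$$d = \nm{nil} \qquad (\nm{fold}, \nm{unfold}) = m \qquad
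e_i = \langle X_i; d_i, (j \circ g_i)^+, (j \circ g_i)^- \rangle$$
and the function $\nm{it}$ defined by cases as follows. It maps
$\nm{nd}(a', w_1, \dots, w_r)$ to
$\nm{node}_I(a', \nm{it}'_1~v'_1, \dots, \nm{it}'_r~v'_r)$, where $v'_i$
and $\nm{it}'_i$ are the value and the tool $\nm{it}$ in the list
$\nm{decode}_{d_i}(\Phi^3(g_i)^-~w_i)$. It maps the other constructors to
$\nm{leaf}_I$. We set
\begin{align*}
\nm{Node} = \lambda a~\lambda x_1 \dots \lambda x_r~
&\mbox{let } \langle X_1; v_1, \bar o_1 \rangle = x_1 \mbox{ in } \dots\\
&\mbox{let } \langle X_r; v_r, \bar o_r \rangle = x_r \mbox{ in }
\langle T; V, \eta(\bar o) \rangle
\end{align*}
\end{definition}

The only term variables in the new tools are $d_1, \dots, d_r$. This is
what keeps the tools from growing.

\begin{definition}[Destructors]
For $1 \leq i \leq r$, the term $P_i : D \ra D$ is
\begin{align*}
P_i = \lambda y~
&\mbox{let } \langle X; v, d, \nm{fold}, \nm{unfold}, \nm{it}, \bar e \rangle
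 = y \mbox{ in let } \langle Y; d', e^+, e^- \rangle = e_i \mbox{ in}\\
&\langle Y;~\nm{decode}_{d'}(\pi'_i~
 (q_4((\nm{fold}, \nm{unfold}), (e^+, e^-))^-~v)) \rangle
\end{align*}
where $\pi'_i : \Phi^4(Y) \ra \Phi^3(Y)$ is the projection that maps
$\nm{nd}(a, \bar w)$ to $w_i$, with default $\nm{nil}$.
\end{definition}

\begin{proposition}\label{equations}
In Definition \ref{node}, assume that the tools $\bar o_i$ are long. Then
\begin{align*}
P_i~\langle T; V, \eta(\bar o) \rangle &\eb
  \langle X_i; v_i, \bar o_i \rangle\\
\eta(\nm{it})~V~Z~b~s &\eb
  s~a~(\nm{it}_1~v_1~Z~b~s) \dots (\nm{it}_r~v_r~Z~b~s)
\end{align*}
\end{proposition}

\begin{proof}
First let $a$ and all the $X_i$, $v_i$ and $\bar o_i$ be variables, and
compute up to $\beta\eta$. In the first equation, $Y$, $d'$ and
$(e^+,e^-)$ are replaced by $X_i$, $d_i$ and $j \circ g_i$. By
Proposition \ref{transport}, the link $q_4$ becomes $\Phi^4(g_i)$. By
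definition of the action, for every link $f$,
\begin{equation}\label{map}
\Phi(f)^{\pm}~\nm{nd}(a, \bar w) \eb
\nm{nd}(a, f^{\pm}~w_1, \dots, f^{\pm}~w_r)
\end{equation}
and likewise for $\nm{val}$ and $\nm{tup}$. So the argument of
$\nm{decode}$ is
$$\Phi^3(g_i)^-~(\Phi^3(g_i)^+~\nm{code}(v_i, \bar o_i)) \ebe
\nm{code}(v_i, \bar o_i)$$
and the first equation holds up to $\beta\eta$. The same cancellation,
in the definition of $\nm{it}$, gives the second up to $\beta\eta$.

Both right-hand sides are $\beta\eta$-normal. So the normal forms of the
left-hand sides $\eta$-reduce to them. A subterm whose type is a type
variable cannot be an abstraction, hence these normal forms are
$$\langle X_i; v_i, \bar u \rangle \qquad \mbox{and} \qquad
s~a~(\nm{it}_1~v_1~Z~b~s_1) \dots (\nm{it}_r~v_r~Z~b~s_r)$$
where $\bar u$ and the $s_i$ are normal, $\bar u \ebe \bar o_i$ and
$s_i \ebe s$.

Now substitute the actual types and terms. As the tools are long, we may
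substitute $\eta(\bar o_i)$ in place of $\bar o_i$. By Proposition
\ref{eta}, the list $\bar u$ becomes $\beta$-equal to $\eta(\bar o_i)$,
hence to $\bar o_i$. By the same proposition,
$$\eta(\nm{it}_i)~v_i~Z~b~s_i \eb \nm{it}_i~v_i~Z~b~\eta(s_i) \eb
\nm{it}_i~v_i~Z~b~\eta(s) \eb \eta(\nm{it}_i)~v_i~Z~b~s$$
and $\eta(\nm{it}_i) \eb \nm{it}_i$. \qed
\end{proof}

\subsection{The representative of a tree}

\begin{definition}[Patterns]
There are two {\em patterns}, each made of a type and of tools for it.
\begin{itemize}
\item The {\em leaf pattern} is the type $\Phi(I)$ with the normal form of
$\eta(\bar o)$, where $d = \nm{nil}$,
$\nm{fold} = \lambda \_~\nm{nil}$, $\nm{unfold} = \lambda \_~\nm{nil}$,
$\nm{it} = \lambda \_~\nm{leaf}_I$ and
$e_i = \langle \Phi(I); \nm{nil}, \lambda x~x, \lambda x~x \rangle$.
\item The {\em node pattern} is the type $T$ with the normal form of
$\eta(\bar o)$, taken from Definition \ref{node} with $X_i = \Phi(W_i)$
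and $d_i = \nm{nil}$, the $W_i$ being type variables.
\end{itemize}
A {\em generic tree} is a term $\langle C; v, \bar o \rangle$ where
$C, \bar o$ is a pattern and $v$ is a variable. A {\em generic node} is
the normal form of $\nm{Node}~a~\tau_1 \dots \tau_r$, where $a$ is a
variable and the $\tau_i$ are generic trees, renamed so that they share no
variable other than $A$.
\end{definition}

In both patterns, the type has the form $\Phi(W)$ and the first tool is
$\nm{nil}$. The tools are long and normal, and have no free term
variable. Up to renaming there are $2^r$ generic nodes.

\begin{proposition}\label{generic}
The generic node built from the trees
$\tau_i = \langle X_i; v_i, \bar o_i \rangle$ has the form
$\langle C; V_0, \bar o \rangle$, where $C, \bar o$ is obtained from the
node pattern by a substitution of types. Each of the variables
$a, v_1, \dots, v_r$ occurs exactly once in $V_0$ and is not applied.
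\end{proposition}

\begin{proof}
The new type and tools depend only on the $X_i$, which have the form
$\Phi(W)$, and on the $d_i$, which are $\nm{nil}$. This gives the first
claim. By (\ref{map}), the normal form of $V$ is
$\nm{nd}(a, w_1, \dots, w_r)$ with
$$w_i = \nm{tup}(\nm{val}(\nm{val}(\nm{in}_i(v_i))), \bar u_i)$$
The terms $\bar u_i$ come from $\bar o_i$ and have no free term variable.
\qed
\end{proof}

\begin{definition}[Representative]
The term $\rep{\nm{leaf}}$ is $\langle C; \nm{nil}, \bar o \rangle$, where
$C, \bar o$ is the leaf pattern. The term
$\rep{\nm{node}(a, t_1, \dots, t_r)}$ is the normal form of
$\nm{Node}~a~\rep{t_1} \dots \rep{t_r}$.
\end{definition}

Call {\em instance} the result of substituting types for type variables
and normal terms for term variables.

\begin{proposition}\label{rep}
Every $\rep{t}$ is an instance of a generic tree. If
$t = \nm{node}(a, \bar t)$, then $\rep{t}$ is an instance of a generic
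node, by a substitution that maps its label variable to $a$ and each
$\tau_i$ to $\rep{t_i}$.
\end{proposition}

\begin{proof}
By induction on $t$. The case of a leaf is immediate. For a node, the
induction hypothesis shows that $\nm{Node}~a~\rep{t_1} \dots \rep{t_r}$ is
an instance of a term whose normal form is a generic node. The second
claim follows from Propositions \ref{instance} and \ref{generic}. The
first follows from the second and Proposition \ref{generic}. \qed
\end{proof}

\section{Computing in constant time}

\begin{definition}[Case analysis and recursor]
\begin{align*}
\nm{It} &= \lambda y~\Lambda Z~\lambda b~\lambda s~
  \mbox{let } \langle X; v, \bar o \rangle = y \mbox{ in } \nm{it}~v~Z~b~s\\
\nm{Case} &= \lambda y~\Lambda Z~\lambda z~\lambda f~
  (\nm{It}~y~Z~z~(\lambda a~\lambda \bar h~(f~a~(P_1~y) \dots (P_r~y))))\\
\nm{Rec} &= \lambda y~\Lambda Z~\lambda z~\lambda f~
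  (\nm{It}~y~(D \ra Z)~(\lambda \_~z)~\nm{step}~y)
\end{align*}
where
$$\nm{step} = \lambda a~\lambda \bar h~\lambda x~
(f~a~(P_1~x) \dots (P_r~x)~(h_1~(P_1~x)) \dots (h_r~(P_r~x)))$$
The type of $f$ is $A \ra D^r \ra Z$ in $\nm{Case}$, and
$A \ra D^r \ra Z^r \ra Z$ in $\nm{Rec}$.
\end{definition}

Passing the argument a second time, as $\nm{Rec}$ does, is a known device
(see for instance \cite{JS}).

\begin{theorem}[Constant time]\label{main}
There is a constant $c$, depending only on $r$, with the following
properties. In them, $Z$, $z$ and $f$ are variables, $u$ is any tree and
$t = \nm{node}(a, t_1, \dots, t_r)$ is any node.
\begin{enumerate}
\item Once types are erased, the size of $\rep{u}$ is at most $c$ times
the number of constructors of $u$, plus the total size of its labels.
\item Each of the following terms reaches the indicated normal form by
normal order reduction:
$$\begin{array}{rclcrcl}
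\nm{Node}~a~\rep{t_1} \dots \rep{t_r} & \triangleright^{\leq c} & \rep{t}
& \quad & \nm{Case}~\rep{\nm{leaf}}~Z~z~f & \triangleright^{\leq c} & z\\
P_i~\rep{t} & \triangleright^{\leq c} & \rep{t_i}
& & \nm{Case}~\rep{t}~Z~z~f & \triangleright^{\leq c} &
f~a~\rep{t_1} \dots \rep{t_r}
\end{array}$$
\item There are terms $R_u$ such that
$\nm{Rec}~\rep{u}~Z~z~f \triangleright^{\leq c} R_u$ and
$$R_{\nm{leaf}} \triangleright^{\leq c} z \qquad
R_t \triangleright^{\leq c}
f~a~\rep{t_1} \dots \rep{t_r}~R_{t_1} \dots R_{t_r}$$
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\rep{u} = \langle C_u; V_u, \bar o_u \rangle$.

1. By Proposition \ref{rep}, the erased tools $\bar o_u$ take only two
values. By Proposition \ref{generic}, the erasure of $V_t$ is one of $2^r$
fixed terms, in which the label and each $V_{t_i}$ are inserted once.

2. Let $\tau$ be the generic node built from a variable $a$ and from
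$\tau_1, \dots, \tau_r$. By definition it is the normal form of
$\nm{Node}~a~\tau_1 \dots \tau_r$. By Proposition \ref{equations}, the
normal form of $P_i~\tau$ is $\tau_i$, and that of
$\nm{Case}~\tau~Z~z~f$ is $f~a~\tau_1 \dots \tau_r$. The variables $a$ and
$v_i$ are not applied in any of these normal forms. By Propositions
\ref{rep} and \ref{instance}, the computations on $t$ have the stated
results, and the same lengths as these generic computations. There are
finitely many of the latter. The case of the leaf is one more fixed
computation.

3. Let $\nm{it}_u$ be the tool $\nm{it}$ of $\rep{u}$. Let $K_u$ be the
normal form of $\nm{it}_u~v~Z~b~s$, where $v$, $b$ and $s$ are variables,
and let $J_u = (V_u/v)K_u$. Then $J_{\nm{leaf}} = b$. We claim that
$$\nm{It}~\rep{u}~Z~b~s \triangleright^{*} J_u \qquad \mbox{and} \qquad
J_t \triangleright^{*} s~a~J_{t_1} \dots J_{t_r}$$
in a bounded number of steps. Consider the same terms for a generic tree
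and for a generic node respectively. In each case the right-hand side is
then the normal form of the left-hand side: for the first by definition,
and for the second by Proposition \ref{equations}. This gives finitely
many reductions, and the claimed ones are their instances.

Let $J'_u$ be $J_u$ with $D \ra Z$, $\lambda \_~z$ and $\nm{step}$
substituted for $Z$, $b$ and $s$, and let $R_u = J'_u~\rep{u}$. The first
claim gives $\nm{Rec}~\rep{u}~Z~z~f \triangleright^{*} R_u$. The term
$R_{\nm{leaf}}$ reduces to $z$ in one step. By the second claim, $R_t$
reduces to $\nm{step}~a~J'_{t_1} \dots J'_{t_r}~\rep{t}$, and then to
$$f~a~(P_1~\rep{t}) \dots (P_r~\rep{t})~
(J'_{t_1}~(P_1~\rep{t})) \dots (J'_{t_r}~(P_r~\rep{t}))$$
We conclude by applying part 2 to the $2r$ subterms $P_i~\rep{t}$. All
these reductions have bounded length. \qed
\end{proof}

\begin{remark}
In the computations of part 2, the labels and the values $V_{t_i}$ are
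never applied or reduced, so an implementation may share them. The type
annotations of $\rep{t}$ are not of linear size when written out in full.
Steps under abstractions serve to bring the tools back to their patterns,
and we claim no bound for an evaluator that never performs such steps.
\end{remark}

\section{No predecessor for variables}

We now prove that the equation $P~(S~x) \eb x$ cannot hold for a
successor and a variable $x$. The idea is to give every abstraction an
extra, unused, argument, whose type mentions the type of the abstraction
itself. The term $S~x$ ignores this argument, the variable $x$ need not,
and yet $P$ recovers $x$. This yields a fixpoint combinator. Translations
that attach extra data to functions, and so preserve $\beta$ but not
$\eta$, are used by Boulier, P\'edrot and Tabareau \cite{BPT} to refute
extensionality principles.

\subsection{Two facts about untyped terms}

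This subsection applies both to the proof-terms of deduction modulo
\cite{DW03,DW05} and to the terms of a pure type system with the domains
of abstractions erased. In the first case, $\eb$ is the conversion
generated by the elimination of introduction--elimination cuts. In the
second case, an {\em introduction} is an abstraction. Reduction is
confluent in both cases. We write $\nm{id}$ for $\lambda g~g$. Throughout,
$x$ is not free in $\rho$ and $y$ is not free in $\sigma$.

\begin{proposition}\label{neutral}
If $\sigma$ and $\rho$ are normal and $(\sigma/y)\rho \eb x$, then
$\sigma$ is either $x$ or an introduction.
\end{proposition}

\begin{proof}
If $\sigma$ is not an introduction, the substitution creates no redex. So
$(\sigma/y)\rho$ is literally $x$, and $\rho$ is $y$ and $\sigma$ is $x$.
\qed
\end{proof}

\begin{proposition}\label{loop}
Assume that $\sigma$ has the form $\lambda \_~\sigma_0$ and that
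$(\sigma/y)\rho \eb x$. For fresh variables $\gamma$ and $\varphi$, let
\begin{align*}
\nm{lam}(u) &= ((u/x)\sigma)~\nm{id} &
\nm{app}(u,v) &= (((\lambda \_~u)/y)\rho)~(\lambda \_~v)\\
\delta &= \nm{lam}(\lambda e~(\varphi~\nm{app}(e~\gamma, e~\gamma))) &
\Omega &= \nm{app}(\delta, \delta)
\end{align*}
Then $\Omega$ has no normal form.
\end{proposition}

\begin{proof}
As $\sigma$ ignores its first argument,
$\lambda \_~\nm{lam}(u) \eb (u/x)\sigma$. Hence
$\nm{app}(\nm{lam}(u), v) \eb u~(\lambda \_~v)$, and
$\Omega \eb \varphi~\Omega$. By confluence, a normal form $n$ of $\Omega$
would be equal to $\varphi~n$. \qed
\end{proof}

If $x$, $y$, $\sigma$ and $\rho$ have a type of the form
$(G \ra G) \ra G$, then $\Omega$ has type $G$, with $\gamma : G$ and
$\varphi, e : G \ra G$. It remains to reach this situation.

\subsection{Deduction modulo}

We use constructive natural deduction modulo, with all its connectives
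and quantifiers. Recall that a {\em pre-model} is a model whose truth
values are reducibility candidates. Connectives are interpreted by fixed
operations on candidates, and quantifiers by fixed operations on sets of
candidates. We need two results of \cite{DW03}.
\begin{itemize}
\item If congruent propositions have the same denotation in some
pre-model, then all proofs modulo the congruence strongly normalize.
\item For a congruence defined by a confluent system of rules rewriting
terms and atomic propositions, reduction preserves the proved sequent.
\end{itemize}

\begin{definition}[Unconditional congruence]
An {\em algebra} is a set ${\cal B}$ with an operation of the right arity
for each connective, and a map from $\wp({\cal B})$ to ${\cal B}$ for each
quantifier. No law is required. Models valued in ${\cal B}$ are defined
like pre-models. A congruence is {\em unconditional} if, for every algebra
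${\cal B}$, there is a model valued in ${\cal B}$ in which congruent
propositions have the same denotation.
\end{definition}

This strengthens Dowek's super-consistency \cite{TVA}, where the algebras
carry a complete order that permits fixpoint constructions. Consider for
instance the rules
\begin{align*}
\varepsilon(y \ra z) &\lra \varepsilon(y) \Rightarrow \varepsilon(z)\\
\varepsilon(nat) &\lra \forall p~(\varepsilon(p) \Rightarrow
(\varepsilon(p) \Rightarrow \varepsilon(p)) \Rightarrow \varepsilon(p))
\end{align*}
They define an unconditional congruence. Take ${\cal B}$ as the domain,
interpret $\varepsilon$ by the identity, and interpret each function
symbol by the denotation of the corresponding right-hand side. The same
argument applies to any sequence of such rules in which each right-hand
side uses only earlier function symbols.

\begin{theorem}\label{modulo}
Let $\equiv$ be an unconditional congruence, defined by a confluent
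system of rules rewriting terms and atomic propositions. Let $\sigma$ be
a proof of $\Gamma, x : N \vdash_{\equiv} N$ and $\rho$ a proof of
$\Gamma, y : N \vdash_{\equiv} N$. If $(\sigma/y)\rho \eb x$, then
$\sigma \eb x$.
\end{theorem}

\begin{proof}
The congruence has a pre-model, so we may assume that $\sigma$ and $\rho$
are normal. Suppose that $\sigma$ is not $x$. By Proposition
\ref{neutral} it is an introduction. So $N$ is congruent to a non-atomic
proposition, and we may assume that it is non-atomic.

We translate propositions. If $C$ is atomic, then $C^\sharp = C$.
Otherwise
$$C^\sharp = (G \Rightarrow G) \Rightarrow G$$
where $G$ is obtained by applying the main connective or quantifier of
$C$ to the translations of its immediate subformulas. This translation
commutes with substitution and preserves free variables.

Consider the algebra of reducibility candidates in which each of the
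usual operations is followed by the map
$g \mapsto (g \Rightarrow g) \Rightarrow g$, computed with the usual
implication. The congruence has a model valued in this algebra. Keep the
same domains and the same interpretation of function and predicate
symbols, but return to the usual operations. We get a pre-model in which
$C^\sharp$ has the denotation that $C$ had before. Let $\equiv'$ relate
the propositions that have the same denotation in this pre-model under
all assignments. Then proofs modulo $\equiv'$ strongly normalize, and
$C_1 \equiv C_2$ implies $C_1^\sharp \equiv' C_2^\sharp$.

We translate proof-terms by prefixing every introduction with
$\lambda \_$, and by applying the major premise of every elimination to
$\nm{id}$. For instance
$$(\lambda z~\pi)^\sharp = \lambda \_~\lambda z~\pi^\sharp \qquad
(\pi_1~\pi_2)^\sharp = \pi_1^\sharp~\nm{id}~\pi_2^\sharp$$
Variables are unchanged. By induction on derivations, if $\pi$ proves
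$\Delta \vdash_{\equiv} C$, then $\pi^\sharp$ proves
$\Delta^\sharp \vdash_{\equiv'} C^\sharp$. The translation commutes with
substitution and turns each reduction step into two steps.

Hence $(\sigma^\sharp/y)\rho^\sharp \eb x$. Moreover $\sigma^\sharp$
begins with $\lambda \_$, and $N^\sharp$ has the form
$(G \Rightarrow G) \Rightarrow G$. Proposition \ref{loop} then gives a
proof modulo $\equiv'$ with no normal form, which is a contradiction. \qed
\end{proof}

\subsection{Pure type systems}

We refer to \cite{Barendregt} for pure type systems and their basic
properties. Write $|M|$ for the term $M$ with the domains of its
abstractions erased. Erasure maps convertible terms to convertible terms,
and normal terms to normal terms. The next proposition is familiar from
the study of domain-free systems \cite{BS}. A {\em type} is a sort, or a
term whose type is a sort.

\begin{proposition}\label{domains}
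In a weakly normalizing pure type system, if $C$ and $C'$ are types in the
same context and $|C| \eb |C'|$, then $C \eb C'$.
\end{proposition}

\begin{proof}
Let $M$ and $M'$ be normal terms with the same erasure, typed in the same
context. If they are abstractions, assume that their types are
convertible. We prove $M = M'$ by induction on $M$. Sorts are immediate.
The two components of a product are types, hence not abstractions, and
the induction hypothesis applies to each in turn. Two abstractions with
convertible types have convertible, hence equal, domains, and their
bodies have convertible types. Finally let $M = z~\bar M$ and
$M' = z~\bar M'$. If the first $i-1$ arguments are equal, then $M_i$ and
$M'_i$ have convertible types, so they are equal as well.

It remains to apply this to the normal forms of $C$ and $C'$. \qed
\end{proof}

\begin{theorem}\label{pts}
Consider a weakly normalizing pure type system in which
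$\langle s_3,s_3,s_3 \rangle$ is a rule whenever
$\langle s_1,s_2,s_3 \rangle$ is. If $\Gamma, x : N \vdash \sigma : N$ and
$\Gamma, y : N \vdash \rho : N$ and $(\sigma/y)\rho \eb x$, then
$\sigma \eb x$.
\end{theorem}

\begin{proof}
We translate erased terms. Sorts and variables are unchanged, and
$$(\lambda z~M)^\sharp = \lambda \_~\lambda z~M^\sharp \qquad
(M_1~M_2)^\sharp = M_1^\sharp~\nm{id}~M_2^\sharp$$
$$(\Pi z : B~C)^\sharp = (G \ra G) \ra G \quad \mbox{where }
G = \Pi z : B^\sharp~C^\sharp$$
This translation commutes with substitution and preserves conversion. Say
that $M'$ {\em lifts} $M$ if $|M'| = |M|^\sharp$. By Proposition
\ref{domains}, two types in the same context that lift convertible types
are convertible.

We claim that if $\Delta \vdash M : C$, and $\Delta'$ is a well-formed
context lifting $\Delta$, then $\Delta' \vdash M' : C'$ for some lifts
$M'$ and $C'$. We use the equivalent presentation of the typing rules in
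which variables and sorts are typed in any well-formed context, and in
which the abstraction and application rules include the premises of the
product rule. The proof is by induction on the derivation.
\begin{itemize}
\item Sorts and variables are immediate.
\item For a product $\Pi z : B~C$, the induction hypothesis gives
$\Delta' \vdash B' : s_1$, and then $\Delta', z : B' \vdash C' : s_2$. So
$G = \Pi z : B'~C'$ has sort $s_3$. By the hypothesis on rules, so has
$(G \ra G) \ra G$.
\item For an abstraction, we build $G$ in the same way. The body has a
lift $M'$, whose type can be converted to $C'$. We take
$\lambda \_ : (G \ra G)~\lambda z : B'~M'$.
\item For an application, we build $G$ again. The function and the
argument have lifts $M'_1$ and $M'_2$, whose types can be converted to
$(G \ra G) \ra G$ and to $B'$. We take $M'_1~(\lambda g : G~g)~M'_2$, of
type $(M'_2/z)C'$.
\item For the conversion rule, the lifts of the two types are convertible.
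\end{itemize}
Applying the claim to successive declarations, we see that every
well-formed context has a well-formed lift.

Now assume that $N$, $\sigma$ and $\rho$ are normal and that $\sigma$ is
not $x$. By Proposition \ref{neutral}, $\sigma$ is an abstraction, so $N$
is a product. In a lift of $\Gamma$, it has a lift
$N' = (G \ra G) \ra G$. With $x : N'$ and $y : N'$, the terms $\sigma$ and
$\rho$ have lifts of type $N'$. Their erasures satisfy the hypotheses of
Proposition \ref{loop}. So the term $\Omega$ of that proposition is the
erasure of a well-typed term. The erasure of the normal form of this term
is a normal form of $\Omega$, which is a contradiction. \qed
\end{proof}

The Calculus of constructions satisfies the hypotheses \cite{Barendregt}.
The conclusion passes to subsystems, hence to system F, to $F_\omega$ and
to the whole $\lambda$-cube.

\begin{remark}
The undefinability theorem of \cite{SU} follows, and extends to the
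Calculus of constructions. Let $N = \forall Z~((M \ra Z) \ra Z)$, and
suppose that $\nm{Fold} : N \ra M$ and $\nm{Unfold} : M \ra N$ satisfy
$\nm{Unfold}~(\nm{Fold}~x) \eb x$. Then the terms
$\sigma = \Lambda Z~\lambda h~(h~(\nm{Fold}~x))$ and
$\rho = \nm{Unfold}~(y~M~\nm{id})$ contradict Theorem \ref{pts}.
\end{remark}

\section{The system T}

\subsection{Evaluation}

\begin{definition}[Call-by-value system T]
Add to the simply typed lambda-calculus a constant $n$ for each natural
number, and the terms $S(t)$ and $Rec^C(a,f,t)$. {\em Values} are
constants and abstractions. Evaluation applies the following rules, never
under an abstraction, when $v$, $a$ and $f$ are values:
$$\begin{array}{rclcrcl}
(\lambda x~t)~v & \lra & (v/x)t & \quad & Rec(a,f,0) & \lra & a\\
S(n) & \lra & n+1 & & Rec(a,f,n+1) & \lra & f~n~Rec(a,f,n)
\end{array}$$
\end{definition}

Take $r = 1$ and no labels. The translation $t^*$ maps the type of numbers
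to $D$, the constant $n$ to $\rep{n}$, the term $S(t)$ to
$\nm{Node}~t^*$, and $Rec^C(a,f,t)$ to $\nm{Rec}~t^*~C^*~a^*~f^*$. It
commutes with abstraction and application.

\begin{corollary}
If a closed term $t$ evaluates to $n$ in $k$ steps, then
$t^* \triangleright^{\leq 2ck} \rep{n}$ in system F.
\end{corollary}

\begin{proof}
Extend the translation to a relation, by also allowing a subterm
$Rec^C(a,f,n)$, where $a$ and $f$ are values, to be translated as $R_n$
with translations of $C$, $a$ and $f$ substituted for $Z$, $z$ and $f$.
This relation is stable under substitution. No evaluation step takes
place inside the values $a$ and $f$ of such a subterm, so each evaluated
redex has exactly one image. By Theorem \ref{main}, an evaluation step is
matched by at most $2c$ steps leading to a translation of the reduct. The
only translation of $n$ is $\rep{n}$. \qed
\end{proof}

\begin{remark}
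The construction also lives in a theory modulo with finitely many rules,
none of them recursive. Write a universal type as $K(C_1, \dots, C_n)$,
where the $C_i$ are its maximal subexpressions that use none of the
quantifiers above them. For each skeleton $K$ occurring in our terms, take
a symbol $f_K$ and a rule rewriting $\varepsilon(f_K(\bar Y))$ to
$K(\bar Y)$, each type variable $X$ being read as $\varepsilon(X)$. Add the
rule for $\varepsilon(y \ra z)$. Types are then named by first-order
terms, in a way that commutes with substitution. So the reductions of
Theorem \ref{main} become proof reductions modulo these rules.
\end{remark}

\subsection{Reduction of open terms}

\begin{corollary}
In a theory modulo satisfying the hypotheses of Theorem \ref{modulo}, or a
pure type system satisfying those of Theorem \ref{pts}, there is no
proposition or type $N$ with terms $0$, $S(x)$ and $Rec(a,f,x)$ of type
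$N$ such that
$$Rec(a,f,0) \eb a \qquad Rec(a,f,S(x)) \eb f~x~Rec(a,f,x)$$
where $a : N$, $f : N \ra N \ra N$ and $x : N$ are variables.
\end{corollary}

\begin{proof}
Take $\sigma = S(x)$ and $\rho = Rec(0, \lambda p~\lambda \_~p, y)$. Then
$(\sigma/y)\rho \eb x$, hence $S(x) \eb x$. So
$a \eb Rec(a,f,0) \eb Rec(a,f,S(0)) \eb f~0~a$, which contradicts
confluence. \qed
\end{proof}

Thus the recursion in the rule of Dowek and Werner can be dispensed with
for running programs, but not for reducing open proofs. Every confluent
theory modulo in which the two rules of the recursor hold on variables
fails, like theirs, to have a model in some algebra.

\begin{thebibliography}{99}

\bibitem{Barendregt}
H.~Barendregt. Lambda calculi with types. In {\em Handbook of Logic in
Computer Science}, vol.~2. Oxford University Press, 1992.

\bibitem{BS}
G.~Barthe and M.H.~S{\o}rensen. Domain-free pure type systems.
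{\em Journal of Functional Programming}, 10(5), 2000.

\bibitem{BPT}
S.~Boulier, P.-M.~P\'edrot and N.~Tabareau. The next 700 syntactical
models of type theory. In {\em Certified Programs and Proofs}, 2017.

\bibitem{TVA}
G.~Dowek. Truth values algebras and proof normalization. In {\em TYPES
2006}, LNCS 4502, 2007.

\bibitem{DW03}
G.~Dowek and B.~Werner. Proof normalization modulo. {\em The Journal of
Symbolic Logic}, 68(4):1289--1316, 2003.

\bibitem{DW05}
G.~Dowek and B.~Werner. Arithmetic as a theory modulo. In {\em Term
Rewriting and Applications}, LNCS 3467, pages 423--437, 2005.
arXiv:2310.10326.

\bibitem{GLT}
J.-Y.~Girard, Y.~Lafont and P.~Taylor. {\em Proofs and Types}. Cambridge
University Press, 1989.

\bibitem{JS}
C.~Jenkins and A.~Stump. Monotone recursive types and recursive data
representations in Cedille. {\em Mathematical Structures in Computer
Science}, 31, 2021. arXiv:2001.02828.

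\bibitem{Parigot89}
M.~Parigot. On the representation of data in lambda-calculus. In
{\em Computer Science Logic 1989}, LNCS 440.

\bibitem{Parigot92}
M.~Parigot. Recursive programming with proofs. {\em Theoretical Computer
Science}, 94, 1992.

\bibitem{Scott}
D.~Scott. Continuous lattices. In {\em Toposes, Algebraic Geometry and
Logic}, Lecture Notes in Mathematics 274, 1972.

\bibitem{SU}
Z.~Sp{\l}awski and P.~Urzyczyn. Type fixpoints: iteration vs.\ recursion.
In {\em International Conference on Functional Programming}, 1999.

\bibitem{StumpFu}
A.~Stump and P.~Fu. Efficiency of lambda-encodings in total type theory.
{\em Journal of Functional Programming}, 26, 2016.

\end{thebibliography}
\end{document}
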